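# CoupleKV: Coupling Residual-Output Perturbations for (1+η)-Optimal KV-Cache Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

Key-value (KV) cache eviction reduces the memory cost of long-context inference, but finding the $k$ tokens whose removal least perturbs the attention output is NP-hard. The best multiplicative guarantee we know of is that of DropKV, namely $1/[c(1-\varepsilon)(1-k\varepsilon)]$. It requires a cone condition with constant $c$ on the value residuals, and attention weights at most $\varepsilon<1/k$. We present CoupleKV, a deterministic algorithm that achieves the factor $1+\eta$ for every $\eta>0$ under the cone condition alone. On $m$ candidate tokens in dimension $d$, it takes $m^{O(1/(c^2\eta))}d$ operations. For fixed $c$ and $\eta$, the cost is $O(md)$ when no single token carries a large share of the perturbation. Under the Satisfiability Hypothesis, the exponent is essentially optimal in both $c$ and $\eta$. We also determine the exact worst-case ratio of DropKV, which shows that a different selection rule is needed, and extend the $1+\eta$ guarantee to any fixed number of queries.

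## 1 Introduction

A transformer language model stores one key and one value per past token in every attention head. At long context lengths this cache dominates memory, and a common remedy is to evict most of it. A natural goal is to evict the set of tokens that changes the attention output least. Without structural assumptions, this objective has no polynomial-time multiplicative approximation unless P = NP [2].

Zhang et al. [1] identified a useful structure: the value residuals of the eviction candidates often lie in a common cone. Their rule, DropKV, scores each token separately. Their main theorem bounds its loss by $1/[c(1-\varepsilon)(1-k\varepsilon)]$ times the optimum. On the models they measure, $c$ is typically near $0.1$, and the bound, when finite, has median between 10 and 12. This leaves open how well the optimum can be approximated under the cone condition, and whether small attention weights are needed.

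**Contributions.** We answer both questions.

- **Coupled Perturbation Framework:** We introduce a family of proxies that accounts for cancellation between evicted tokens. Their fractional solutions can be rounded without loss, including the softmax renormalization.
- **Theoretical $(1+\eta)$-Optimality Guarantees:** Level $t$ of the family gives the ratio $\sqrt{1+(1-c^2)/(tc^2)}$, up to solver tolerance, for arbitrary attention weights (Theorem 1). Level 1 already improves the bound of [1] at the same asymptotic cost.
- **Linear-Time Regimes:** The cost is linear in the number of tokens when there are no heavy tokens. It can also be made linear in any fixed dimension under the two assumptions of [1] (Corollary 1).
- **Nearly Matching Lower Bounds:** No rule based on per-token magnitudes beats $1/c$ (Proposition 1). Under the Satisfiability Hypothesis, our running-time exponent cannot be improved by any fixed power (Theorem 2).

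## 2 Background and Related Work

### 2.1 Attention and KV Cache

Given cached keys $K\in\mathbb R^{n\times d}$, values $v_1,\dots,v_n\in\mathbb R^d$ and a query $q$, a head computes
$$p=\mathrm{softmax}(Kq/\sqrt d),\qquad a=\sum_j p_jv_j .$$
We take the positive probability vector $p$ and the values as the input. The *residuals* are $r_j=a-v_j$, and all norms are Euclidean. Running times count arithmetic operations after $a$ has been computed. Appendix A.2 treats finite precision.

### 2.2 KV-Cache Eviction

H2O [3] and SnapKV [4] rank tokens by attention weight. Output-aware methods also use the values. CriticalKV [5] minimizes an upper bound on the perturbation, while CAOTE [6] and DropKV [1] use the exact effect of deleting one token. The joint problem is shown to be NP-hard in [1, 2, 7]. Shi and Gu [2] also study, empirically, a swap heuristic that exploits cancellation. Balancing methods such as [8] reweight the retained tokens and bound the absolute error. Among these works, only [1] proves a multiplicative guarantee against the best subset, and it is our point of comparison.

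### 2.3 Subset Selection and Rounding

Enumerating large items and rounding a relaxation of the rest is a classical strategy. Elbassioni and Nguyen [9] apply it to quadratic programs of fixed completely positive rank. The closest algorithmic precedent is the approximation scheme of Cevallos, Eisenbrand and Zenklusen [10] for max-sum diversity. With equal weights and equal residual norms, eviction is a problem of that type. Here the weights and norms are arbitrary, and the objective is a ratio whose denominator may be tiny.

We use pipage rounding [11], the Frank–Wolfe method [12], and the Charnes–Cooper change of variables [13]. Variance bounds for rounding with fixed cardinality are known; see [14, 15]. The use of near-linear PCPs to bound the running time of approximation schemes follows Marx [16]. The main new ingredients are the coupled proxy and its lossless rounding (Lemma 3).

## 3 Method

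### 3.1 Attention-Output Perturbation

Fix a candidate pool $\mathcal L\subseteq[n]$ of size $m$, and an integer $1\le k\le m$ with $k<n$. A *feasible set* is a $k$-subset of $\mathcal L$, and we identify it with its indicator vector. Put $x_j=p_jr_j$ and $b_j=\|x_j\|$. For $z$ in the convex hull of the feasible sets, define
$$X(z)=\sum_j z_jx_j,\qquad S(z)=\sum_j z_jb_j,\qquad D(z)=1-\sum_j z_jp_j>0 .$$

**Lemma 1 (Perturbation; see [1]).** *Evicting $J$ shifts the attention output by $X(J)/D(J)$.*

Indeed, the new output is $(a-\sum_{j\in J}p_jv_j)/D(J)$.

### 3.2 Combinatorial Objective and a Coupled Proxy

The problem is to find
$$J^*\in\arg\min_{J\text{ feasible}}F(J),\qquad F:=\|X\|/D. \tag{Exact}$$
Ignoring all cancellation gives the upper bound $H:=S/D$. For an integer $t\ge1$, we interpolate between $F$ and $H$:
$$\phi(z):=\frac{\big(\sqrt{1-1/t}\;X(z),\ S(z)/\sqrt t\big)}{D(z)},\qquad
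\Phi_t:=\|\phi\|=\sqrt{\Big(1-\frac1t\Big)F^2+\frac1tH^2}. \tag{Proxy}$$
Since $F\le H$, we have
$$F\le\Phi_t\le H\le\sqrt t\,\Phi_t. \tag{1}$$

### 3.3 Heavy Tokens and Rounding

For disjoint $T,U\subseteq\mathcal L$, the *cell* $(T,U)$ is the family of feasible sets $J$ with $T\subseteq J\subseteq T\cup U$.

Let $S_0$ be the sum of the $k$ smallest $b_j$. If $S_0=0$, those tokens have zero loss, so assume $S_0>0$. Call $j$ *heavy* if $b_j>S_0/(2t)$ and *light* otherwise, and let $h$ be the number of heavy tokens. List the heavy tokens by nonincreasing $b_j$, followed by the light ones.

For each set $T$ of at most $2t$ heavy tokens, define a cell $\mathcal C_T=(T,U_T)$ as follows.

- If $|T|<2t$, then $U_T$ consists of the light tokens.
- If $|T|=2t$, then $U_T$ consists of all tokens listed after the last member of $T$.

**Lemma 2 (Cells).** *These at most $(h+1)^{2t}$ cells cover all feasible sets. Moreover, $2t\,b_j\le S(J)$ whenever $J\in\mathcal C_T$ and $j\in U_T$.*

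Inside such a cell, the gap between $\Phi_t$ and $F$ pays for all of the rounding error.

**Lemma 3 (Lossless Rounding).** *Given $z\in\operatorname{conv}\mathcal C_T$, one can find $J\in\mathcal C_T$ with $F(J)\le\Phi_t(z)$ in $O(md)$ operations.*

Both proofs are in Appendix A.2.

### 3.4 Implementation

We use the following result of Eppstein and Hirschberg [17]. Given reals $\alpha_j$ and positive $\beta_j$, a subset of prescribed size maximizing $\sum\alpha_j/\sum\beta_j$ can be found in linear time.

**Algorithm 1: CoupleKV, with level $t$ and tolerance $\delta$.**

1. Compute $x_j$, $b_j$ and $S_0$. If $S_0=0$, return $k$ tokens with $b_j=0$.
2. For each nonempty cell $\mathcal C_T$:
   - (a) Initialize $z$ to a set minimizing $H$ on $\mathcal C_T$.
   - (b) Repeat the following $\lceil32t/\delta\rceil$ times. Put $g=\phi(z)$ and $\Gamma(J)=\langle g,g-\phi(J)\rangle$, and compute
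$$I\in\arg\max_{J\in\mathcal C_T}\frac{\Gamma(J)D(J)}{S(J)+S_0},\qquad \theta=\frac{\max\{\Gamma(I),0\}}{4H(I)^2},$$
$$z\leftarrow\frac{(1-\theta)D(I)\,z+\theta D(z)\,\mathbf 1_I}{(1-\theta)D(I)+\theta D(z)}.$$
   - (c) Round $z$ by Lemma 3.
3. Return the rounded set $\hat J$ with the smallest $F$.

Both selection problems reduce to [17]. Singleton cells are trivial. In any other cell, additive constants can be spread evenly over the selected terms. For step (a), select the retained part of $U_T$, so that the denominator $D$ has positive coefficients. For step (b), $\Gamma(J)D(J)$ is affine in $\mathbf 1_J$, and $S_0>0$ makes the denominator coefficients positive. Each iteration therefore costs $O(md)$.

## 4 Theoretical Guarantees

We recall the two assumptions of [1]. Our main theorem uses only the second.

**Assumption 1 (Small Eviction Probabilities).** All $j\in\mathcal L$ have $p_j\le\varepsilon$, where $k\varepsilon<1$.

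**Assumption 2 (Cone Condition).** For some unit vector $u$ and some $c\in(0,1]$, all $j\in\mathcal L$ have $\langle u,r_j\rangle\ge c\|r_j\|$.

Write
$$\rho_t(c):=\sqrt{1+\frac{1-c^2}{t\,c^2}} .$$

**Theorem 1 ($(1+\eta)$-Optimality).** *Let $t\ge1$ be an integer and $\delta\in(0,1]$. On every input, Algorithm 1 uses $O\big((h+1)^{2t}\,t\,md/\delta\big)$ operations and returns a feasible set with*
$$F(\hat J)\le(1+\delta)\min_{J\text{ feasible}}\Phi_t(J). \tag{2}$$
*Under Assumption 2, with no restriction on the attention weights,*
$$F(\hat J)\le(1+\delta)\,\rho_t(c)\,F(J^*). \tag{3}$$
*In particular, for $\eta\in(0,1]$, the choices $t=\lceil1/(c^2\eta)\rceil$ and $\delta=\eta/3$ give*
$$F(\hat J)\le(1+\eta)\,F(J^*)$$
*in $m^{O(1/(c^2\eta))}d$ operations. At $t=1$, the proxy can be minimized exactly in $O(md)$ operations, which gives the ratio $1/c$.*

For example, at $c=0.1$ the bound of [1] exceeds $10$, whereas $\rho_{100}(c)<1.42$.

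**Linear-Time Regimes.** Suppose that no $b_j$ exceeds $k/(2t)$ times the mean of the $k$ smallest ones, a condition that can be checked in linear time. Then $h=0$, there is a single cell, and the $1+\eta$ guarantee costs $O(md/(c\eta)^2)$. In fixed dimension, heavy tokens can also be handled in linear time.

**Corollary 1 (Fixed Dimension).** *Under Assumptions 1 and 2, let $\kappa=1/[c(1-k\varepsilon)]$. A set with loss at most $(1+\eta)F(J^*)$ can be found in $f(d,\kappa,\eta)\cdot m$ operations, for a computable function $f$.*

**Limits of Decoupling.** A sharper analysis of DropKV cannot give Theorem 1. For a single query, that rule evicts the $k$ tokens with the smallest $b_j/(1-p_j)$.

**Proposition 1 (Exact Ratio of DropKV).** *Let $k\ge2$ and $d\ge3$. Under Assumptions 1 and 2, the supremum of DropKV's approximation ratio is*
$$\frac{1-\varepsilon}{c(1-k\varepsilon)} .$$
*The ratio is therefore unbounded under Assumption 2 alone. Every deterministic rule that sees only $(p_j,\|r_j\|)_{j\in\mathcal L}$ has worst-case ratio at least $1/c$.*

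**Optimality of the Running Time.** The Satisfiability Hypothesis (SH) of Stearns and Hunt is equivalent to the following statement [18, Lemma 2.1]: for no $\gamma>0$ can 3SAT instances with $n_0$ variables plus clauses be decided in time $2^{O(n_0^{1-\gamma})}$. It is consistent with the recent refutations of the Exponential Time Hypothesis [18].

**Theorem 2 (Hardness).** *Let $c=c(t)\in(0,1)$ be rational and computable in time polynomial in $t$; it may be constant. Consider an algorithm that takes $t$ and a rational instance of bit length $N$. Suppose that it attains the ratio $\rho_t(c)$ whenever Assumption 2 holds and all pool weights equal some $\varepsilon\le1/(2k)$.*

1. *Under SH, its running time is not $2^{O(t^K)}N^{O(t^{1-\gamma})}$ for any constants $K,\gamma>0$.*
2. *Unless FPT = W[1], its running time is not $f(t)N^{O(1)}$ for any computable $f$.*

For fixed $c<1$, we have $\rho_t(c)=1+\Theta(1/t)$. Under SH, the exponent $1/\eta$ in Theorem 1 thus cannot be lowered to $1/\eta^{1-\gamma}$. Taking $c(t)=\Theta(t^{-1/2})$ shows that the exponent $1/c^2$ cannot be lowered to $1/c^{2-\gamma}$, even for an arbitrarily large constant ratio.

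**Multi-Query Aggregation.** For $w$ queries with losses $F^{(1)},\dots,F^{(w)}$, the guarantee in [1] for $\sum_iF^{(i)}$ loses a further factor $\sqrt w$. We can approximate all $w$ losses at once.

**Proposition 2 (Multi-Query $(1+\eta)$-Optimality).** *Suppose that Assumption 2 holds for each query, with a common $c$ and possibly different directions. Let $\eta\in(0,1]$. In $m^{O(w^2/(c\eta)^2)}d$ operations, one can list feasible sets so that, for every feasible $J'$, some listed $J$ satisfies*
$$F^{(i)}(J)\le(1+\eta)F^{(i)}(J')\qquad\text{for all }i\in[w].$$
*In particular, the best listed set is a $(1+\eta)$-approximation for $\sum_iF^{(i)}$.*

**Robustness Analysis.** Suppose that the tokens violating the cone inequality have $\sum_j b_j\le\mu$, which is the approximate cone condition of [1]. Then (2) implies
$$F(\hat J)\le(1+\delta)\Big(\rho_t(c)F(J^*)+\frac{(1+c)\mu}{c\sqrt t\,D(J^*)}\Big). \tag{4}$$
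The additive term of [1, Theorem 2] thus also shrinks, at rate $1/\sqrt t$. The proof is in Appendix A.3.

## 5 Discussion and Limitation

The cone condition alone permits arbitrarily accurate eviction in polynomial time, and the cone constant affects only the cost. Our results are theoretical, and we report no experiments. With many heavy tokens, the enumeration is impractical at $c\approx0.1$. Theorem 2 shows that such growth is unavoidable in the worst case under SH, but we have not measured $h$ on real models. The constant in Corollary 1 is very large. As in [1], the guarantees concern the observed queries and do not cover future ones.

# Appendix

## A Theoretical Analysis

We use two observations throughout. First, Assumption 2 gives
$$\|X(z)\|\ge\langle u,X(z)\rangle\ge c\,S(z),\qquad\text{so}\qquad H\le F/c. \tag{5}$$

Second, any residuals on $\mathcal L$, together with any positive weights of total $P<1$, occur in some instance. Set $v_j=-r_j$, and add one token outside the pool with weight $1-P$ and value $\sum_{j\in\mathcal L}p_jr_j/(1-P)$. Then $a=0$, as required.

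### A.1 Hardness of Approximate Eviction Minimization

**Proof of Theorem 2.** Both parts use one construction.

*Construction.* Consider $k$ blocks, each with $s$ slots. Every slot is labelled by a variable. Every block has a nonempty list of admissible assignments of symbols to its slots. Let $\pi$ be a permutation of the slots whose cycles are exactly the classes of equally labelled slots, and put $\beta=\lceil\sqrt s\rceil$.

For each block $i$ and each admissible assignment $\psi$ of that block, create a token with vector
$$y_{i,\psi}=\frac1{3\beta}\Big(\beta\big(\mathbf e_i-\tfrac1k\mathbf 1\big),\ \sum_{o\in\text{block }i}\big(\mathbf e_{o,\psi(o)}-\mathbf e_{\pi(o),\psi(o)}\big)\Big).$$
The first part is indexed by blocks and the second by (slot, symbol) pairs. We have $\|y_{i,\psi}\|^2\le(\beta^2+4s)/(9\beta^2)\le1$.

Let $J$ be a set of $k$ tokens, of which $n_i$ come from block $i$. Call a variable *good* if all its slots lie in blocks with $n_i=1$ and receive the same symbol. Otherwise call it *bad*. If all variables are good, then every $n_i=1$ and $\sum_{j\in J}y_j=0$. In general,
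$$\Big\|\sum_{j\in J}y_j\Big\|^2\ge\frac{\#\{\text{bad variables}\}}{36s}. \tag{6}$$

To see this, multiply the sum by $3\beta$. Its first part has squared norm $\beta^2\sum_i(n_i-1)^2$. This is at least the number of variables that meet a block with $n_i\ne1$. Every other bad variable has a slot $o$ whose symbol differs from that of $\pi^{-1}(o)$. The coordinate indexed by $o$ and its symbol then equals $1$. Since $9\beta^2\le36s$, this proves (6).

Choose a rational $\alpha>0$ with $c^2/(1-c^2)\le\alpha^2\le4c^2/(1-c^2)$. Give token $j$ the residual $r_j=(\alpha,y_j)$ and the weight $\varepsilon=1/(2m)$. Assumption 2 holds because $\alpha/\sqrt{\alpha^2+1}\ge c$. With $F_0=\varepsilon k\alpha/(1-k\varepsilon)$,
$$\frac{F(J)^2}{F_0^2}=1+\frac{\|\sum_{j\in J}y_j\|^2}{k^2\alpha^2}.$$

A set with no bad variable has loss $F_0$. If instead every feasible set has at least $B$ bad variables, then (6) gives
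$$\frac{F(J)^2}{F_0^2}\ge1+\frac{B(1-c^2)}{144\,sk^2c^2}\qquad\text{for all feasible }J.$$
A $\rho_t(c)$-approximation distinguishes these two cases whenever
$$t>144\,sk^2/B. \tag{7}$$

*Part 1.* We may assume $K\ge1$ and $\gamma<1$. Dinur's near-linear PCP [19], followed by the linear-size occurrence reduction of [20], gives the following for absolute constants $C,\tau>0$. In polynomial time, a 3SAT instance of size $n_0$ is mapped to one with $M\le n_0\operatorname{polylog}n_0$ clauses, in which each variable occurs at most $C$ times. Satisfiable instances remain satisfiable. For unsatisfiable instances, every assignment violates at least $\tau M$ clauses. By repeating literals, we may assume that each clause has exactly three.

Put $k=\lceil M^{1/(2K)}\rceil$ and $s=3\lceil M/k\rceil$. Pad the formula with clauses on fresh variables until it has $ks/3\le2M$ clauses, and split these into $k$ equal blocks. The slots are the literal occurrences. An assignment of truth values to the slots of a block is admissible if it satisfies every clause of that block.

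A satisfying assignment yields a set with no bad variable. Conversely, given $J$, assign each good variable its common value and each bad variable any value. Every violated clause then contains a bad variable. For unsatisfiable instances we may therefore take $B=\tau M/C\ge\tau ks/(6C)$, and (7) holds for some $t=O(k)$.

There are $k\,7^{s/3}$ tokens, and $s=\Omega(\sqrt M)$. The instance is thus built in time $2^{O(s)}$. The supposed algorithm would decide satisfiability in time
$$2^{O(k^K+sk^{1-\gamma})}=2^{O(\sqrt M+M^{1-\gamma/(2K)})},$$
which contradicts SH.

*Part 2.* Multicolored Clique is W[1]-hard when parameterized by the number of colors [21]. Use one variable per color, and one block with $s=2$ slots per pair of colors. The admissible assignments of a block are the edges between its two color classes; reject at once if there are none. A set with no bad variable exists exactly when the graph has a multicolored clique. By (7) with $B=1$, it suffices to take $t=288k^2+1$, which depends only on the number of colors. ∎

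**Proof of Proposition 1.** DropKV minimizes $G(J)=\sum_{j\in J}b_j/(1-p_j)$. For $j\in J$,
$$1\le\frac{1-p_j}{D(J)}\le\frac{1-p_j}{1-p_j-(k-1)\varepsilon}\le\frac{1-\varepsilon}{1-k\varepsilon}.$$
Hence $G\le H\le\frac{1-\varepsilon}{1-k\varepsilon}G$. Combining this with $cH\le F\le H$ proves the upper bound.

For the lower bound, let $u_1,\dots,u_k$ be unit vectors orthogonal to $u$ with sum zero, such as the vertices of a regular $k$-gon. Put $u_j'=cu+\sqrt{1-c^2}\,u_j$. Take two groups of $k$ tokens.

- The first group has weights $\varepsilon$ and $x_j=(1-\varepsilon)u$. Its scores are $1$ and its loss is $k(1-\varepsilon)/(1-k\varepsilon)$.
- The second group has small weights $\xi>0$ and $x_j=u_j'$. Its scores exceed $1$ and its loss is $ck/(1-k\xi)$.

DropKV evicts the first group. Letting $\xi\to0$ gives the claimed ratio, which diverges as $\varepsilon\uparrow1/k$.

Finally, present a magnitude-based rule with $2k$ tokens of equal small weight and unit residual norm. Give the tokens it chooses the residual $u$, and give the others $u_1',\dots,u_k'$. Its ratio is then at least $1/c$. ∎

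### A.2 Main Proofs

**Proof of Lemma 2.** Given a feasible $J$, let $T$ consist of its first $2t$ heavy tokens, or all of them if there are fewer. Then $J\in\mathcal C_T$. If $j\in U_T$ is light, then $2t\,b_j\le S_0\le S(J)$. If $j\in U_T$ is heavy, then $|T|=2t$ and $b_j\le b_i$ for all $i\in T$, so again $2t\,b_j\le S(J)$. ∎

The next lemma is a standard form of pipage rounding [11].

**Lemma 4 (Pipage Rounding).** *Let $z$ lie in the convex hull of a cell $(T,U)$, let $y_j\in\mathbb R^{d'}$, and let $\ell$ be affine. In $O(md')$ operations, one can find a set $J$ in the cell with*
$$\ell(J)+\Big\|\sum_j(\mathbf 1_J-z)_j\,y_j\Big\|^2\le\ell(z)+2\sum_{j\in U}z_j(1-z_j)\|y_j\|^2 .$$

*Proof.* Define
$$\Psi(\zeta)=\ell(\zeta)+\Big\|\sum_j(\zeta_j-z_j)y_j\Big\|^2+2\sum_{j\in U}\zeta_j(1-\zeta_j)\|y_j\|^2,$$
and start at $\zeta=z$. The coordinates sum to $k$, so a non-integral $\zeta$ has two fractional coordinates $i,j\in U$. Along $\mathbf e_i-\mathbf e_j$, the quadratic coefficient of $\Psi$ is
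$$\|y_i-y_j\|^2-2\|y_i\|^2-2\|y_j\|^2=-\|y_i+y_j\|^2\le0.$$
One endpoint of the feasible segment therefore has no larger $\Psi$, and we move there. This makes another coordinate integral. It costs $O(d')$ if we maintain $\sum_j(\zeta_j-z_j)y_j$. After at most $m$ moves we reach a set $J$ with $\Psi(J)\le\Psi(z)$. ∎

**Proof of Lemma 3.** Put
$$\lambda=\Phi_t(z),\qquad \bar x=\frac{X(z)}{S(z)},\qquad \nu=\frac{\lambda D(z)}{S(z)}>0,\qquad \sigma=\min_{J\in\mathcal C_T}S(J)>0 .$$
The definition of $\Phi_t$ gives
$$\nu^2-\|\bar x\|^2=(1-\|\bar x\|^2)/t. \tag{8}$$
We apply Lemma 4 with
$$y_j=\frac{x_j-b_j\bar x}{\sqrt\sigma},\qquad \ell(\zeta)=2\langle\bar x,X(\zeta)\rangle+(\nu^2-\|\bar x\|^2)S(\zeta)-2\nu\lambda D(\zeta).$$
Note that $\sum_jz_jy_j=0$.

*The left side of Lemma 4 controls the loss.* Take $J\in\mathcal C_T$ and write $X=X(J)$ and $S=S(J)\ge\sigma$. By the AM–GM inequality,
$$2\nu\|X\|\le\frac{\|X\|^2}{S}+\nu^2S=\frac{\|X-S\bar x\|^2}{S}+2\langle\bar x,X\rangle+(\nu^2-\|\bar x\|^2)S .$$
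Since $X-S\bar x=\sqrt\sigma\sum_{j\in J}y_j$, it follows that
$$2\nu\big(\|X(J)\|-\lambda D(J)\big)\le\ell(J)+\Big\|\sum_{j\in J}y_j\Big\|^2. \tag{9}$$

*The right side of Lemma 4 is nonpositive.* Using $\lambda D(z)=\nu S(z)$ and (8),
$$\ell(z)=(\|\bar x\|^2-\nu^2)S(z)=-\frac{(1-\|\bar x\|^2)S(z)}{t}.$$
Let $\omega_j=(1+\|\bar x\|^2)b_j-2\langle\bar x,x_j\rangle$. Since $\|x_j\|\le b_j$, we have $\omega_j\ge0$ and $\|y_j\|^2\le b_j\omega_j/\sigma$. Lemma 2 gives $b_j/\sigma\le1/(2t)$ on $U_T$. Therefore
$$2\sum_{j\in U_T}z_j(1-z_j)\|y_j\|^2\le\frac1t\sum_{j\in\mathcal L}z_j\omega_j=\frac{(1-\|\bar x\|^2)S(z)}{t}=-\ell(z).$$

Lemma 4 thus returns a set $J$ for which the right side of (9) is at most $0$. Hence $F(J)\le\lambda$. ∎

The points $\phi(J)$ may differ enormously in length, so the usual diameter bound for Frank–Wolfe is too weak here. The normalization in step 2(b) removes this dependence.

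**Lemma 5 (Convergence).** *Step 2(b) ends with $z\in\operatorname{conv}\mathcal C_T$ and $\Phi_t(z)\le(1+\delta)\min_{J\in\mathcal C_T}\Phi_t(J)$.*

*Proof.* We maintain the invariant $\|g\|\le H(J)$ for all $J\in\mathcal C_T$. It holds initially by (1) and step 2(a).

The invariant and (1) give $\|g-\phi(I)\|\le2H(I)$ and $\Gamma(I)\le2H(I)^2$. Hence $\theta\in[0,1/2]$, and the new point $z'$ lies in $\operatorname{conv}\mathcal C_T$. Since $D$ is affine and $D\phi$ is linear, the update gives
$$g':=\phi(z')=(1-\theta)g+\theta\phi(I).$$
Consequently,
$$\|g'\|^2\le\|g\|^2-2\theta\Gamma(I)+4\theta^2H(I)^2=\|g\|^2-\frac{\max\{\Gamma(I),0\}^2}{4H(I)^2}. \tag{10}$$
In particular, $\|g\|$ never increases, and the invariant persists.

Let $J^\circ$ minimize $\Phi_t$ on $\mathcal C_T$, with value $\lambda>0$, and put $E=\|g\|^2/\lambda^2-1$. Suppose that $E>0$. Then
$$\Gamma(J^\circ)\ge\|g\|^2-\lambda\|g\|\ge E\lambda^2/2>0,$$
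so $\Gamma(I)>0$ as well. By the choice of $I$, the bound $S_0\le S(J^\circ)$, and (1),
$$\frac{\Gamma(I)}{H(I)}\ge\frac{\Gamma(I)D(I)}{S(I)+S_0}\ge\frac{\Gamma(J^\circ)}{2H(J^\circ)}\ge\frac{E\lambda}{4\sqrt t}.$$
Now (10) gives $E'\le E-E^2/(64t)$. As long as $E'>0$, this implies $1/E'\ge1/E+1/(64t)$. After $\lceil32t/\delta\rceil$ iterations we therefore have $E\le2\delta$, and so $\|g\|\le(1+\delta)\lambda$. ∎

**Proof of Theorem 1.** The case $S_0=0$ is immediate. Otherwise, by Lemma 2, some cell contains a feasible minimizer of $\Phi_t$. Applying Lemmas 5 and 3 to this cell proves (2). By (5),
$$\Phi_t(J^*)^2\le\Big(1-\frac1t+\frac1{tc^2}\Big)F(J^*)^2=\rho_t(c)^2F(J^*)^2,$$
which proves (3).

Each of the at most $(h+1)^{2t}$ cells costs $O(t\,md/\delta)$. This total also covers sorting the heavy tokens. For the stated choices of $t$ and $\delta$, we have $\rho_t(c)\le1+\eta/2$ and $(1+\eta/3)(1+\eta/2)\le1+\eta$.

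Finally, $\Phi_1=H$. Step 2(a), applied to the cell $(\emptyset,\mathcal L)$, finds a global minimizer $J$ of $H$. It satisfies $F(J)\le H(J)\le H(J^*)\le F(J^*)/c$. ∎

**Finite precision.** The proof of (2) uses only $b_j\ge\|x_j\|$. On a rational input of bit length $N$, we may therefore take rational $b_j\in[\|x_j\|,(1+\delta)\|x_j\|]$, losing one more factor $1+\delta$. All inner products and potentials used by the algorithm are then rational, because $\nu^2$ and $\nu\lambda$ are.

While $E>\delta$, the proof of Lemma 5 gives $\theta\ge\delta\,2^{-\mathrm{poly}(N)}/\sqrt t$. Rounding $\theta$ down to $\mathrm{poly}(N)+O(\log(t/\delta))$ bits thus keeps at least half of the step. By concavity, it keeps at least half of the decrease in (10), so doubling the number of iterations suffices.

Each iterate has the form $g=\sum_i\alpha_i\phi(I_i)$ with $z\propto\sum_i\alpha_i\mathbf 1_{I_i}/D(I_i)$. The $\alpha_i$ are products of rounded steps and their complements. All bit lengths are therefore polynomial in $N$, $t$ and $1/\delta$.

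**Proof of Corollary 1.** Assume $\eta\le1$ and $S_0>0$, and let $J_0$ be a feasible set with $S(J_0)=S_0$. Then
$$cS(J^*)\le F(J^*)\le F(J_0)\le\frac{S_0}{1-k\varepsilon},$$
so $S(J^*)\le\kappa S_0$. Take $t=\lceil3\kappa^2/\eta\rceil$ and $\delta=\eta/9$. Since $1/c\le\kappa$, Theorem 1 gives the ratio $1+\eta/3$ with these parameters. The set $J^*$ has at most $s=\lceil2t\kappa\rceil$ heavy tokens, and their vectors $x_j$ lie in the cube $[-\kappa S_0,\kappa S_0]^d$.

Partition this cube into boxes of diameter at most $\eta S_0/(3\kappa s)$. The number of boxes depends only on $d$, $\kappa$ and $\eta$. Form a smaller pool from $J_0$, all light tokens, and the $s$ heavy tokens of least weight $p_j$ in each box (all of them if there are fewer). This takes time linear in $m$ and leaves $S_0$ unchanged. Since $J_0$ has at most $2t$ heavy tokens, the new $h$ is bounded in terms of $d$, $\kappa$ and $\eta$.

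In each box, replace the heavy tokens of $J^*$ by equally many heavy tokens of least weight. The resulting set lies in the new pool, and its denominator $D$ is no smaller. Its vector $X$ has moved by at most
$$\eta S_0/(3\kappa)\le\eta\,cS_0/3\le\eta\|X(J^*)\|/3 .$$
Running Algorithm 1 on the new pool therefore gives the ratio $(1+\eta/3)^2\le1+\eta$. ∎

**Extension to multiple queries (Proof of Proposition 2).** Let $\xi=\eta/10$ and $s=\lceil5w/(c\xi)^2\rceil$. If $k\le s$ or $m-k\le s$, list all feasible sets. Otherwise, fix $J'$. The algorithm tries all $m^{O(ws)}$ possibilities for the guesses below, discards inconsistent ones, and lists one set for each of the others. We analyze the correct guess.

*Guessing tokens.* For each query $i$, guess the first $s$ members of $J'$ in nonincreasing order of $b^{(i)}$. Also guess the first $s$ members of $\mathcal L\setminus J'$ in nonincreasing order of $p^{(i)}$. Each guess determines $J'$ on the prefix of that order ending at the last guessed token.

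Let $U$ consist of the tokens outside all $2w$ prefixes. Then $T=J'\setminus U$ is known, and every $j\in U$ satisfies
$$b_j^{(i)}\le S^{(i)}(J')/s,\qquad p_j^{(i)}\le D^{(i)}(J')/s. \tag{11}$$
If $b^{(i)}$ vanishes on $J'$, then $F^{(i)}$ vanishes on the cell $(T,U)$, and we ignore query $i$.

*Guessing scales.* The guesses determine
$$b_*=\max_{j\in J'}b_j^{(i)},\qquad D_*=1-\sum_{j\in\mathcal L}p_j^{(i)}+\max_{j\in\mathcal L\setminus J'}p_j^{(i)}.$$
We have $\|X^{(i)}(J')\|\in[cb_*,mb_*]$ and $D^{(i)}(J')\in[D_*,mD_*]$. From geometric grids on these intervals, guess $A_i$ and $B_i$ with
$$\frac{A_i}{1+\xi}\le\|X^{(i)}(J')\|\le A_i,\qquad B_i\le D^{(i)}(J')\le(1+\xi)B_i .$$

*Relaxation.* Define the affine map
$$\Lambda(z)=\big(X^{(i)}(z)/A_i,\ D^{(i)}(z)/B_i\big)_i,$$
and let $y_j$ be the coefficient of $z_j$ in it. Let $\mathcal K$ be the product, over queries, of the sets $(\text{unit ball})\times[1,1+\xi]$. Then $\Lambda(J')\in\mathcal K$. By (5) and (11), $\|y_j\|\le1$ on $U$, so the image of the cell has diameter at most $m$.

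For a convex function with $L$-Lipschitz gradient, $R$ Frank–Wolfe steps leave an error of at most $2L\operatorname{diam}^2/(R+2)$ [12]. We apply this to $\operatorname{dist}(\cdot,\mathcal K)^2$, with $L=2$. Each step is a top-$k$ selection within the cell. After $O(m^2/\xi^2)$ steps, we obtain $z$ in the convex hull of the cell with $\operatorname{dist}(\Lambda(z),\mathcal K)\le\xi$.

*Rounding.* This distance bound and (5) give
$$S^{(i)}(z)\le(1+\xi)A_i/c,\qquad \sum_{j\in U}(1-z_j)p_j^{(i)}\le D^{(i)}(z)\le(1+2\xi)B_i .$$
Together with (11) and $S^{(i)}(J')\le A_i/c$, these imply
$$2\sum_{j\in U}z_j(1-z_j)\|y_j\|^2\le\frac{2w}{s}\Big(\frac{1+\xi}{c^2}+(1+\xi)(1+2\xi)\Big)\le\frac{5w}{c^2s}\le\xi^2 .$$
Lemma 4 with $\ell=0$ yields a set $J$ with $\operatorname{dist}(\Lambda(J),\mathcal K)\le2\xi$. For every query, therefore,
$$F^{(i)}(J)\le\frac{(1+2\xi)A_i}{(1-2\xi)B_i}\le\frac{(1+2\xi)(1+\xi)^2}{1-2\xi}\,F^{(i)}(J')\le(1+\eta)F^{(i)}(J').\qquad∎$$

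### A.3 Further Robustness Analysis

**Proof of (4).** Tokens inside the cone satisfy $\langle u,x_j\rangle\ge cb_j$, and the others satisfy $\langle u,x_j\rangle\ge-b_j$. As in [1], summing over $J^*$ gives $\|X(J^*)\|\ge cS(J^*)-(1+c)\mu$. Hence
$$H(J^*)\le\frac{F(J^*)}{c}+\frac{(1+c)\mu}{c\,D(J^*)}.$$
The triangle inequality in $\mathbb R^2$, applied to $\big(\sqrt{1-1/t}\,F,\ H/\sqrt t\big)$, then gives
$$\Phi_t(J^*)\le\rho_t(c)F(J^*)+\frac{(1+c)\mu}{c\sqrt t\,D(J^*)} .$$
Substituting this into (2) proves (4). ∎
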